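# Small Discriminating Sets for Projective Clustering via a Sharp Coupling of Spread Measures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider an axis-parallel projective cluster in $\mathbb{R}^d$ that has no subcluster of higher quality. We prove that its subspace is determined by $O(2^{\log^* d})$ of its points, for every fixed tradeoff parameter $\beta<1$. The earlier bound was $O(\log d)$, for $\beta<1/2$. We also show that $\log^* d-O(1)$ points can be necessary.

The upper bound follows from a general theorem on random sets. Every $p$-spread random set can be coupled with a binomial random set of density $q$ so that the uncovered remainder is itself $e^{-cq/p}$-spread, even conditionally on the original set. Here $c>0$ is an absolute constant. The theorem strengthens the spread lemma, and its conclusion can be iterated. As a second application, we obtain iterated-logarithm bounds for sunflowers in which an element outside the kernel may lie in a small fraction of the petals.

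## 1. DISCRIMINATING SETS

A projective cluster is a group of points that lie close together along some of the coordinate axes. The main difficulty in finding one is that there are $2^d$ candidate subspaces. Early methods explored them by growing dense grid cells [2] or by local search [1].

Procopiuc, Jones, Agarwal, and Murali [15] gave the problem a precise objective, in which one more dimension compensates for shrinking the cluster by a factor $\beta$. They observed that the subspace of an optimal cluster can be read off a small subset of its points, which they called a *discriminating set*. For fixed $\beta<1/2$, a random sample of $O(\log d)$ cluster points is such a set, provided that no sparser cluster has higher quality. This is the fact that removes the exponential dependence on $d$ from their algorithm DOC.

How many points are really needed? A random sample needs $\Omega(\log d)$ points even when the cluster is a grid, but well-chosen points may do better. The question leads to spread measures. A random set is *$p$-spread* if it contains each fixed set $T$ with probability at most $p^{|T|}$. The dimensions that a sample fails to rule out form a spread set, and we want a few values of this set that have no common element.

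The basic result in this area is the spread lemma of Alweiss, Lovett, Wu, and Zhang [3] and Frankston, Kahn, Narayanan, and Park [7]. It says that a binomial random set of density $O(p\log \ell)$ is likely to contain a value of any $p$-spread set of size at most $\ell$. It can be used to lower the bound to $O(\log\log d)$ points. The logarithm in the lemma cannot be removed, so at smaller densities a remainder stays uncovered.

Pham [13], sharpening the selector theorem of Park and Pham [11], proved that at density $q$ the remainder can be made to carry only an $e^{-\Omega(q/p)}$ fraction of any prescribed weight. Li [9] proved that a $p$-spread set is covered by two *dependent* binomial sets of density $p$. Fang and Wang [6] covered a random constant fraction of it by one binomial set of density $O(p)$. None of these results says that the remainder is exponentially more spread than the original set. That is the property needed to repeat the argument.

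**Our Contributions.** We prove that every $p$-spread set $R$ can be coupled with independent uniform labels $u_1,\dots,u_d\in[0,1]$ so that

$$\Pr\{u_i\ge t_i \text{ for all } i\in H \mid R=H\}\le \exp\Big(-\frac cp\sum_{i\in H}t_i\Big)$$

for every value $H$ of $R$ and all $t_i\ge0$ (Theorem 1). Up to the constant $c$, this property characterizes spread sets. The case of a single nonzero $t_i$ already gives the spread lemma and, for spread measures, Pham's bound.

It follows that two $p$-spread sets can be coupled so that their intersection is $4e^{-c/(4p)}$-spread. Independent sampling guarantees only $p^2$. Each doubling of the number of sets therefore gains an exponential. For every fixed $\beta<1$, this gives a discriminating set of size $O(2^{\log^* d})$ for every cluster that has no better subcluster (Theorem 3). No constant bound is possible, since $\log^* d-O(1)$ points may be needed (Theorem 4).

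**Log-concavity versus fragmentation.** The proofs in [3, 7, 13] shrink fragments of sets over many rounds. We instead build a coupling in which the labels have a log-concave distribution given $R$. Log-concavity then turns one-coordinate estimates into a joint exponential bound.

Three ingredients come from earlier work. Our first step adapts Li's signed kernel and tensorization [9]; see [12] for a second-moment treatment of that method. Couplings with log-concave conditional laws are central to the solution of Talagrand's Gaussian convexity problem by Hua, Song, and Tudose [8]. The idea of bounding an orthant probability by marginal densities at zero is due to Bobkov and Nazarov [5]. Our main new step is a fixed-point argument that makes all of these densities large at once.

**Application to sunflowers.** A family of more than $(Cr\log\ell)^\ell$ sets of size $\ell\ge2$ contains a sunflower with $r$ petals [3, 4]. Suppose that an element outside the kernel may lie in an $\varepsilon$ fraction of the petals. We show that $\log \ell$ can then be replaced by the $j$-fold iterated logarithm, for any fixed $j$, where the number of petals and the constant depend on $\varepsilon$ and $j$ (Theorem 5). This does not improve the bound for ordinary sunflowers.

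Section 2 gives the definitions and relates clusters to spread sets. Section 3 proves the coupling theorem. Section 4 contains the upper and lower bounds for discriminating sets, and Section 5 the application to sunflowers. Section 6 lists what remains open.

## 2. DEFINITION OF A STABLE CLUSTER

Let $S$ be a set of $n$ points in $\mathbb{R}^d$. Fix a width $w>0$ and a parameter $0<\beta<1$. For nonempty $X\subseteq S$, the set of *bounded dimensions* of $X$ is

$$\mathcal D(X)=\{i\in[d] : \max_{x\in X}x_i-\min_{x\in X}x_i\le w\}.$$

**DEFINITION 1.** *A* cluster *is a nonempty set $\mathcal C\subseteq S$. Its* quality *is $|\mathcal C|\,\beta^{-|\mathcal D(\mathcal C)|}$. A cluster is* optimal *if it has maximum quality, and* stable *if no cluster contained in it has higher quality.*

Every strictly increasing $\beta$-balanced quality measure in the sense of [15] orders clusters in this way. An optimal cluster is stable. So is a best cluster of density at least $\alpha$, under the hypothesis of [15, Lemma 1] that no sparser cluster is better.

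Let $\mathcal C$ be stable, let $T\subseteq[d]\setminus\mathcal D(\mathcal C)$, and let $I_i$, $i\in T$, be intervals of length $w$. Then

$$|\{x\in\mathcal C: x_i\in I_i\text{ for all }i\in T\}|\le\beta^{|T|}|\mathcal C|, \tag{1}$$

because the points on the left are bounded in all the dimensions of $\mathcal D(\mathcal C)\cup T$.

**DEFINITION 2.** *A nonempty set $X\subseteq\mathcal C$ is* discriminating *for $\mathcal C$ if $\mathcal D(X)=\mathcal D(\mathcal C)$. It is* discriminating with respect to a seed *$z\in\mathcal C$ if for every $i\notin\mathcal D(\mathcal C)$ some $x\in X$ has $|x_i-z_i|>w$.*

The second notion is the one used in [15]. It implies that $X\cup\{z\}$ is discriminating.

**DEFINITION 3.** *A random subset $R$ of a finite set is* $p$-spread *if $\Pr\{T\subseteq R\}\le p^{|T|}$ for every set $T$. A* value *of $R$ is a set that it equals with positive probability.*

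We write $L_0(x)=\max\{1,x\}$ and $L_{j+1}(x)=\max\{1,\ln L_j(x)\}$. The least $j$ with $L_j(x)=1$ is $\log^*x$.

**LEMMA 1.** *For every $p>0$ there is an integer $k=k(\beta,p)$ with the following property. Let $\mathcal C$ be stable, and let $X$ consist of $k$ independent uniform points of $\mathcal C$. Then $\mathcal D(X)\setminus\mathcal D(\mathcal C)$ is $p$-spread. If $\beta<1/2$, then for each $z\in\mathcal C$ so is*

$$\{i\notin\mathcal D(\mathcal C): |x_i-z_i|\le w\text{ for all }x\in X\}.$$

PROOF. An interval of length $2w$ is the union of two intervals of length $w$. By (1), the second set is therefore $(2\beta)^k$-spread.

For the first set, fix $T\subseteq[d]\setminus\mathcal D(\mathcal C)$ of size $t\ge1$. Let $x^1,\dots,x^k$ be the sample, and let $E$ be the event $T\subseteq\mathcal D(X)$. Call $(i,s)\in T\times[k]$ a *record* if $x^s_i<x^{s'}_i$ for all $s'<s$.

Given the sample as a multiset, $(i,s)$ is a record with probability at most $1/s$. The expected number of records is thus at most $ht$, where $h=1+\ln k$. The event $E$ depends only on the multiset, so Markov's inequality gives

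$$\Pr\{E\}\le2\Pr\{E\text{ holds and there are at most }2ht\text{ records}\}.$$

If $E$ holds and $(i,s)$ is not a record, then $x^s_i$ lies in the interval of length $w$ that starts at $\min_{s'<s}x_i^{s'}$. Expose the points in order and apply (1) to each. This shows that, for any fixed $P$, the probability that $E$ holds with record set $P$ is at most $\beta^{kt-|P|}$.

The number of sets $P$ with $|P|\le 2ht$ is at most $k^{2ht}\sum_Pk^{-|P|}\le(ek^{2h})^t$. Hence

$$\Pr\{E\}\le\big(2e(k/\beta)^{2h}\beta^k\big)^t,$$

and the base tends to $0$ as $k$ grows. □

## 3. COUPLING A SPREAD SET WITH INDEPENDENT LABELS

In this section $R\subseteq[d]$ is any $p$-spread set, $\nu$ is its law, and $\mathcal F$ is its family of values. We may assume that some value is nonempty. The vector $u$ is uniform in $[0,1]^d$.

A *price vector* $\lambda$ assigns a number $\lambda_{H,i}\ge0$ to each pair with $i\in H\in\mathcal F$. We regard $\lambda_H$ as a vector in $\mathbb{R}^d$ that vanishes outside $H$, and write

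$$|\lambda_H|=\sum_i\lambda_{H,i},\qquad\|\lambda\|=\sum_H\nu(H)|\lambda_H|.$$

**DEFINITION 4.** *A random vector $y\in[0,1]^d$ is* $m$-cheap *if, for every price vector $\lambda$ and every $b\in\mathbb{R}^{\mathcal F}$,*

$$\mathbb E\min_{H\in\mathcal F}\big(\langle\lambda_H,y\rangle+b_H\big)\le m\|\lambda\|+\sum_H\nu(H)b_H .$$

Suppose that $y$ can be coupled with $R$ so that $\mathbb E[y_i\mid R=H]\le m$ whenever $i\in H$. Then $y$ is $m$-cheap, since the minimum is at most the term $H=R$.

The plan is as follows. We first show that the vector of sixth roots of the labels is $O(p^{1/6})$-cheap. One use of log-concavity then shows that $u$ itself is $O(p)$-cheap. A second use gives the theorem.

### 3.1 Sixth roots of the labels

**LEMMA 2.** *For every price vector $\lambda$, with probability at least $3/4$ there is an $H\in\mathcal F$ such that*

$$\sum_{i\in H}\lambda_{H,i}u_i^{1/6}\le23p^{1/6}|\lambda_H|. \tag{2}$$

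PROOF. We construct signed functions $f_H(u)$ that vanish unless $H$ satisfies (2). We then show that their average is rarely zero.

*One coordinate.* Let $q_j=\min\{1,8^{j+1}p\}$, and let $J\ge0$ be the first index with $q_J=1$. For $s\in[0,1]$ put

$$g_j(s)=\mathbf 1[s\le q_j]/q_j,\qquad \Delta_j=g_j-g_{j+1}\quad(0\le j<J).$$

We have $\int g_jg_k=1/q_{\max\{j,k\}}$. Hence the $\Delta_j$ are orthogonal, have mean zero, and satisfy $p\|\Delta_j\|_2^2\le8^{-(j+1)}$.

Let $v\in\{0,\dots,J\}$ be a random level with $\Pr\{v>j\}=2^{-(j+1)}$ for $j<J$. Then $\mathbb E\,2^{v/2}<2$. For $j<J$ put

$$\zeta_j(v)=1-2^{j+1}\mathbf 1[v>j],$$

so that $\mathbb E\zeta_j=0$ and $\mathbb E\zeta_j^2\le2^{j+1}$. Define

$$\kappa(v,v',s)=1+\sum_{j<J}\zeta_j(v)\zeta_j(v')\Delta_j(s).$$

Let $k=\max\{v,v'\}$. For $j\ge k$ we have $\zeta_j(v)=\zeta_j(v')=1$, so these terms and the leading $1$ add up to $g_k(s)$. The other terms are supported on $[0,q_k]$. Therefore

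$$\kappa(v,v',s)=0\quad\text{whenever } s>q_{\max\{v,v'\}}. \tag{3}$$

*The functions $f_H$.* Now let $v,v'$ be independent vectors of independent levels, indexed by $H$. Let $V_H$ be the set of level vectors with $\sum_i\lambda_{H,i}2^{v_i/2}\le8|\lambda_H|$. By Markov's inequality, $\Pr\{v\notin V_H\}\le1/4$. Define

$$f_H(u)=\mathbb E_{v,v'}\Big[\mathbf 1[v,v'\in V_H]\prod_{i\in H}\kappa(v_i,v_i',u_i)\Big].$$

If $f_H(u)\ne0$, then by (3) there are $v,v'\in V_H$ such that

$$u_i^{1/6}\le\sqrt2\,p^{1/6}\big(2^{v_i/2}+2^{v_i'/2}\big)\quad\text{for all } i\in H.$$

Since $16\sqrt2<23$, this implies (2). It remains to show that $f=\sum_H\nu(H)f_H$ is nonzero with probability at least $3/4$.

*The variance.* Let $\sigma$ range over partial maps from $[d]$ to $\{0,\dots,J-1\}$. With products taken over the domain of $\sigma$, put

$$\zeta_\sigma=\prod_i\zeta_{\sigma(i)}(v_i),\qquad\Delta_\sigma=\prod_i\Delta_{\sigma(i)}(u_i),\qquad\gamma_\sigma=\prod_i2^{-(\sigma(i)+1)}.$$

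Expanding the product in $f_H$ gives

$$f_H=\sum_{\operatorname{dom}\sigma\subseteq H}a_{H,\sigma}^2\Delta_\sigma,\qquad a_{H,\sigma}=\mathbb E\big[\mathbf 1[v\in V_H]\zeta_\sigma\big].$$

Set $a_{H,\sigma}=0$ if $\operatorname{dom}\sigma\not\subseteq H$. The $\Delta_\sigma$ are orthogonal, and the term $\sigma=\emptyset$ gives $\mathbb Ef\ge9/16$. By the Cauchy–Schwarz inequality and the spread condition,

$$\begin{aligned}\operatorname{Var}f&=\sum_{\sigma\ne\emptyset}\|\Delta_\sigma\|_2^2\Big(\sum_H\nu(H)a_{H,\sigma}^2\Big)^2\\&\le\sum_{\sigma\ne\emptyset}\|\Delta_\sigma\|_2^2\,p^{|\operatorname{dom}\sigma|}\sum_H\nu(H)a_{H,\sigma}^4\ \le\ \sum_H\nu(H)\sum_{\sigma\ne\emptyset}\gamma_\sigma^3a_{H,\sigma}^4.\end{aligned}$$

For $\emptyset\ne\operatorname{dom}\sigma\subseteq H$ we have $a_{H,\sigma}=-\mathbb E[\mathbf 1[v\notin V_H]\zeta_\sigma]$. We claim that

$$\gamma_\sigma a_{H,\sigma}^2\le\tfrac14\quad(\sigma\neq\emptyset),\qquad\qquad\sum_{\sigma\ne\emptyset}\gamma_\sigma^2a_{H,\sigma}^2\le\tfrac14. \tag{4}$$

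The first bound is Cauchy–Schwarz. For the second, any function $\phi$ of one level satisfies

$$(\mathbb E\phi)^2+\sum_j4^{-(j+1)}(\mathbb E\phi\zeta_j)^2\le(\mathbb E\phi)^2+\operatorname{Var}\phi\sum_j2^{-(j+1)}\le\mathbb E\phi^2.$$

So the map $\phi\mapsto\big(\mathbb E\phi,\,(2^{-(j+1)}\mathbb E\phi\zeta_j)_j\big)$ is a contraction between Euclidean spaces. Its tensor power is also a contraction. Applying it to $\mathbf 1[v\notin V_H]$ proves the second bound.

By (4), $\operatorname{Var}f\le1/16$. Chebyshev's inequality gives $\Pr\{f=0\}\le16/81<1/4$. □

**LEMMA 3.** *The vector $y=(u_1^{1/6},\dots,u_d^{1/6})$ is $26p^{1/6}$-cheap.*

PROOF. Put $m=26p^{1/6}$, and fix $\lambda$, $b$, and $\varepsilon>0$. Write

$$\psi(y)=\min_H(\langle\lambda_H,y\rangle+b_H),\qquad g(H)=m|\lambda_H|+b_H.$$

Place independent copies $R_1,\dots,R_N$ of $R$ on disjoint copies of $[d]$. Their union is $p$-spread. For large $N$, the event $\frac1N\sum_kg(R_k)\le\mathbb Eg(R)+\varepsilon$ has probability at least $1/2$. Conditioned on this event, the union is $2p$-spread.

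Apply Lemma 2 to the conditioned union, with the prices $\lambda$ in each copy. Let $y^1,\dots,y^N$ be the sixth roots of the labels in the $N$ copies. Note that $23\cdot2^{1/6}<26$. So, with probability at least $3/4$, some tuple $(H_1,\dots,H_N)$ in the event satisfies $\sum_k\langle\lambda_{H_k},y^k\rangle\le m\sum_k|\lambda_{H_k}|$. In that case

$$\frac1N\sum_k\psi(y^k)\le\frac1N\sum_kg(H_k)\le\mathbb Eg(R)+\varepsilon.$$

The law of large numbers gives $\mathbb E\psi(y)\le\mathbb Eg(R)+\varepsilon$. Let $\varepsilon\to0$. □

### 3.2 Log-concave couplings

Let $y$ have a log-concave density on $[0,1]^d$. Given $\lambda$ and $b$, we select $H\in\mathcal F$ with probability

$$\pi(H\mid y)=\frac{e^{-\langle\lambda_H,y\rangle-b_H}}{Z(y)},\qquad Z(y)=\sum_{H'}e^{-\langle\lambda_{H'},y\rangle-b_{H'}}.$$

**LEMMA 4.** *For each price vector $\lambda$ there is a unique $b$ with $\sum_Hb_H=0$ for which the selected set has law $\nu$. This $b$ depends continuously on $\lambda$. The resulting coupling of $R$ and $y$ has two properties:*

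*(a) The density of $y$ given $R=H$ is log-concave.*

*(b) If $y$ is $m$-cheap, then $\mathbb E\langle\lambda_R,y\rangle\le m\|\lambda\|+\ln|\mathcal F|$.*

PROOF. Let $\Phi(b)=\mathbb E\ln Z(y)+\sum_H\nu(H)b_H$. Its partial derivatives are $\nu(H)-\mathbb E\pi(H\mid y)$, and they sum to zero. Its second derivative in a direction $\delta$ is the expected variance of $\delta_H$ under $\pi(\cdot\mid y)$. So $\Phi$ is strictly convex on the hyperplane $\sum_Hb_H=0$. Moreover,

$$\Phi(b)\ge\sum_H\nu(H)\big(b_H-\min_{H'}b_{H'}\big)-\max_H|\lambda_H|.$$

Thus $\Phi$ tends to infinity on the hyperplane, locally uniformly in $\lambda$. It has a unique minimizer there, which is the required $b$. Local boundedness and uniqueness of the minimizer imply continuity.

The function $\ln Z$ is convex in $y$. Hence $\pi(H\mid y)$ is log-concave in $y$, which gives (a).

For (b), write $e_H=\langle\lambda_H,y\rangle+b_H=-\ln\pi(H\mid y)-\ln Z(y)$. The entropy of $\pi(\cdot\mid y)$ is at most $\ln|\mathcal F|$, so

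$$\sum_H\pi(H\mid y)e_H\le\ln|\mathcal F|+\min_He_H.$$

Take expectations, apply Definition 4, and cancel $\sum_H\nu(H)b_H$. □

We use log-concavity through Prékopa's theorem [14], which states that integrating out some variables of a log-concave function leaves a log-concave function. For $t\in[0,\infty)^d$ let

$$\tau_H(t)=\Pr\{y_i\ge t_i\text{ for all }i\mid R=H\}.$$

The set of pairs $(y,t)$ with $y_i\ge t_i$ for all $i$ is convex. By (a), $\tau_H$ is therefore log-concave. Since $\tau_H(0)=1$,

$$\tau_H(t)\le\tau_H(\varepsilon t)^{1/\varepsilon}\qquad(0<\varepsilon\le1). \tag{5}$$

The prices will be chosen by a standard consequence of Brouwer's theorem.

**LEMMA 5.** *Let $G_{H,i}$, for $i\in H\in\mathcal F$, be continuous functions of the price vector. Suppose that, for some $B>0$,*

$$\sum_{H,i}\nu(H)\lambda_{H,i}G_{H,i}(\lambda)>0\quad\text{whenever }\|\lambda\|=B.$$

*Then there is a price vector at which all the $G_{H,i}$ are nonnegative.*

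PROOF. Use the inner product with weight $\nu(H)$ on coordinate $(H,i)$. Let $\Lambda$ be the compact convex set of price vectors with $\|\lambda\|\le B$. The map that sends $\lambda$ to the point of $\Lambda$ nearest to $\lambda-G(\lambda)$ has a fixed point $\lambda$. It satisfies $\langle G(\lambda),\lambda'-\lambda\rangle\ge0$ for all $\lambda'\in\Lambda$.

Taking $\lambda'=0$ shows that $\|\lambda\|<B$. We may therefore obtain $\lambda'$ by slightly increasing any one coordinate of $\lambda$. This gives $G_{H,i}(\lambda)\ge0$. □

### 3.3 The joint tail bound

**LEMMA 6.** *The vector $u$ is $C_1p$-cheap, where $C_1$ is an absolute constant.*

PROOF. The variables $y_i=u_i^{1/6}$ are independent and have the log-concave density $6y_i^5$. Use the coupling of Lemma 4 for $y$, and put

$$G_{H,i}(\lambda)=27p^{1/6}-\mathbb E[y_i\mid R=H].$$

By Lemmas 3 and 4(b), the sum in Lemma 5 is at least $p^{1/6}\|\lambda\|-\ln|\mathcal F|$. This is positive when $\|\lambda\|$ is large. So there are prices for which $\mathbb E[y_i\mid R=H]\le27p^{1/6}$ whenever $i\in H$.

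For these prices, Markov's inequality gives $\Pr\{y_i\ge54p^{1/6}\mid R=H\}\le1/2$. By (5),

$$\Pr\{y_i\ge54kp^{1/6}\mid R=H\}\le2^{-k}\qquad(k=0,1,2,\dots).$$

Since $u_i=y_i^6$, we obtain

$$\mathbb E[u_i\mid R=H]\le54^6p\sum_{k\ge0}(k+1)^62^{-k}=:C_1p.$$

The observation after Definition 4 completes the proof. □

Small means alone do not give a joint bound, because the labels in $H$ could be strongly correlated. We therefore choose new prices that control the densities at zero.

Use the coupling of Lemma 4 with $y=u$. Given $R=H$, the label $u_i$ has a smooth density on $[0,1]$. Its value at zero is

$$h_{H,i}=\frac{\mathbb E[\pi(H\mid u)\mid u_i=0]}{\nu(H)},$$

which is continuous in $\lambda$.

**LEMMA 7.** *There are prices for which $h_{H,i}\ge1/(9C_1p)$ whenever $i\in H\in\mathcal F$.*

PROOF. Put $m=C_1p$, and define

$$\varphi_i(s)=\mathbb E\Big[\sum_H\pi(H\mid u)\lambda_{H,i}\ \Big|\ u_i=s\Big].$$

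The sum inside the expectation equals $-\partial_i\ln Z(u)$. Since $\ln Z$ is convex and the labels are independent, $\varphi_i$ is nonincreasing. It is also nonnegative. Treating $s\le4m$ and $s>4m$ separately, we get

$$\int_0^1\varphi_i(s)\,ds\le4m\,\varphi_i(0)+\frac1{4m}\int_0^1s\varphi_i(s)\,ds.$$

Now sum over $i$. The left sides add up to $\|\lambda\|$. The integrals on the right add up to $\mathbb E\langle\lambda_R,u\rangle$. By Lemmas 6 and 4(b), this is at most $2m\|\lambda\|$ when $\|\lambda\|$ is large. For such $\lambda$,

$$\sum_{H,i}\nu(H)\lambda_{H,i}h_{H,i}=\sum_i\varphi_i(0)\ge\frac{\|\lambda\|}{8m}.$$

Apply Lemma 5 with $G_{H,i}=h_{H,i}-1/(9m)$. □

We can now prove the coupling theorem.

**THEOREM 1.** *There is an absolute constant $c>0$ such that every $p$-spread set $R\subseteq[d]$ can be coupled with independent uniform labels $u_1,\dots,u_d\in[0,1]$ in the following way. For every value $H$ of $R$ and all $t_i\ge0$,*

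$$\Pr\{u_i\ge t_i\text{ for all }i\in H\mid R=H\}\le\exp\Big(-\frac cp\sum_{i\in H}t_i\Big).$$

PROOF. Take the prices of Lemma 7, and set $t_i=0$ outside $H$. The conditional density of $u$ is smooth and bounded, so inclusion–exclusion gives

$$\tau_H(\varepsilon t)=1-\varepsilon\sum_{i\in H}h_{H,i}t_i+O(\varepsilon^2).$$

Substitute this in (5) and let $\varepsilon\to0$. We obtain $\tau_H(t)\le\exp(-\sum_{i\in H}h_{H,i}t_i)$. The theorem follows with $c=1/(9C_1)$. □

**REMARK 1.** The set $W=\{i:u_i<q\}$ is binomial with density $q$. Theorem 1 gives

$$\Pr\{T\subseteq R\setminus W\mid R\}\le e^{-cq|T|/p}\quad\text{for every }T. \tag{6}$$

If $|R|\le\ell$, singletons $T$ give $\Pr\{R\not\subseteq W\}\le\ell e^{-cq/p}$, which is the spread lemma.

**REMARK 2.** Theorem 1 has a converse. Suppose that $R$ has such a coupling with rate $K$ in place of $c/p$, and let $|T|=t\ge1$. Given $T\subseteq R$, Markov's inequality shows that $\sum_{i\in T}u_i\le2t/K$ with probability at least $1/2$. Unconditionally, this event has probability at most $(2t/K)^t/t!\le(2e/K)^t$. Hence $R$ is $(4e/K)$-spread. The best rate for any given $R$ is thus within a constant factor of $1/p$, where $p$ is its least spread parameter.

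## 4. THE SIZE OF DISCRIMINATING SETS

### 4.1 Upper bound

We first use the labels to keep several spread sets apart.

**LEMMA 8.** *Let $m\ge2$. Any $p$-spread sets $R_1,\dots,R_m\subseteq[d]$ can be coupled so that the set $M$ of elements lying in at least two of them is $2me^{-c/(m^2p)}$-spread and satisfies*

$$\mathbb E|M|\le e^{-c/(mp)}\sum_a\mathbb E|R_a|.$$

PROOF. Let $u^a_i$ be the fractional part of $u_i+a/m$. Each vector $u^a$ is uniform. For each $i$, exactly one $a\in[m]$ has $u_i^a<1/m$.

Given $u$, draw each $R_a$ from the conditional law that its coupling in Theorem 1 assigns to the labels $u^a$. Put $U_a=\{i\in R_a:u_i^a\ge1/m\}$. Then $M\subseteq\bigcup_aU_a$, so (6) gives the bound on $\mathbb E|M|$.

If $\emptyset\ne T\subseteq M$, then some $U_a$ contains a subset of $T$ of size at least $|T|/m$. By (6), this has probability at most $m2^{|T|}e^{-c|T|/(m^2p)}$. □

Since $M$ is again spread, the lemma can be applied to its own output.

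**THEOREM 2.** *For every $m\ge2$ there is a constant $A_m\ge1$ such that the following holds for all $j\ge1$. Let $R_1,\dots,R_{m^j}$ be $p$-spread sets of expected size at most $\ell$, where $1/p\ge A_mL_j(\ell)$. Then one can choose a value of each so that every element is missing from at least $(m-1)^j$ of the chosen sets.*

*In particular, if $R$ is $p$-spread, $\mathbb E|R|\le\ell$, and $1/p\ge A_2L_j(\ell)$, then some $2^j$ values of $R$, not necessarily distinct, have empty intersection.*

PROOF. Choose $A=A_m\ge1$ with $cA/m^2\ge2+\ln(2mA)$. We use induction on $j$.

For $j=1$, Lemma 8 gives

$$\mathbb E|M|\le m\ell e^{-cAL_1(\ell)/m}\le\ell e^{-2L_1(\ell)}<1.$$

So $M$ is empty for some choice of values, as required.

For $j>1$, divide the random sets into $m^{j-1}$ groups of $m$, and apply Lemma 8 to each group. The resulting sets $M_g$ have expected size at most $\ell$. They are $p'$-spread, where

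$$\frac1{p'}=\frac{e^{c/(m^2p)}}{2m}\ge Ae^{L_j(\ell)}\ge AL_{j-1}(\ell).$$

By induction, we can choose values of the $M_g$ so that every element is missing from at least $(m-1)^{j-1}$ of them. Each chosen value arises from some $m$ values of the sets in its group. An element outside $M_g$ is missing from at least $m-1$ of these. □

**THEOREM 3.** *For every $0<\beta<1$ there is a constant $C_\beta$ such that every stable cluster in $\mathbb{R}^d$ has a discriminating set of at most $C_\beta2^{\log^*d}$ points. If $\beta<1/2$, the same bound holds for discriminating sets with respect to any given seed in the cluster.*

PROOF. Take $k$ from Lemma 1 with $p=1/A_2$, and let $j=\max\{1,\log^*d\}$, so that $L_j(d)=1$. By Theorem 2, there are $2^j$ samples $X_a\subseteq\mathcal C$, each of at most $k$ points, such that the sets $\mathcal D(X_a)\setminus\mathcal D(\mathcal C)$ have no common element. The union $X$ of these samples satisfies

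$$\mathcal D(\mathcal C)\subseteq\mathcal D(X)\subseteq\bigcap_a\mathcal D(X_a)=\mathcal D(\mathcal C).$$

For a given seed, use the second random set of Lemma 1 in the same way. □

**Enumeration.** Let $r=C_\beta2^{\log^*d}$. The stable clusters of $S$ have at most $n^r$ different subspaces. All of them appear among the sets $\mathcal D(X)$ with $|X|\le r$, whatever the densities of the clusters.

### 4.2 Lower bound

The following construction iterates an example of a spread intersecting family due to Lovett, Solomon, and Zhang [10]; see also [3].

**LEMMA 9.** *Let $K\ge3$ be an integer. Define $d_1=K$ and $d_{r+1}=2^rK^{d_r}d_r$. For each $r\ge1$ there is an $(e/K)$-spread set $R_r\subsetneq[d_r]$, with rational probabilities, such that any $r$ of its values have a common element.*

PROOF. Let $p_1=1/K$ and $p_{r+1}=(1+2^{-r})p_r$, so that $1/K\le p_r\le e/K$. We construct $R_r$ to be $p_r$-spread. Let $R_1$ be a uniform singleton.

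To obtain $R_{r+1}$, take $N=2^rK^{d_r}$ disjoint copies of $[d_r]$. Include one uniformly chosen copy in full. In every other copy, include an independent sample of $R_r$. The result is again a proper subset.

Given $r+1$ values, consider the full copy of the first one. Each of the other $r$ contains a value of $R_r$ in that copy. So all $r+1$ have a common element.

Finally, let $T_a$ be the part of a set $T$ that lies in copy $a$. At most $|T|$ of these parts are nonempty, so

$$\Pr\{T\subseteq R_{r+1}\}\le\frac1N\sum_ap_r^{|T|-|T_a|}\le p_r^{|T|}\Big(1+\frac{|T|K^{d_r}}N\Big)\le p_{r+1}^{|T|}.\qquad\square$$

**THEOREM 4.** *For every $0<\beta<1$ and every $d$, there is a point set in $\mathbb{R}^d$ with a unique optimal cluster, all of whose discriminating sets have at least $\log^*d-O_\beta(1)$ points.*

PROOF. Let $K=\lceil3/\beta\rceil$. We may assume that $d\ge K$. Let $r$ be the largest index with $d_r\le d$, and regard $R_r$ as a subset of $[d]$.

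Choose a list $H_1,\dots,H_n$, with repetitions and with $n>\beta^{-d}$, whose uniform entry has the law of $R_r$. Let $S$ consist of the points $x^1,\dots,x^n$, where $x_i^s=0$ if $i\in H_s$ and $x_i^s=2ws$ otherwise. These points are distinct, because no $H_s$ equals $[d]$.

For a cluster of at least two points, the bounded dimensions are exactly the common elements of the corresponding sets $H_s$. If there are $t\ge1$ of them, the quality is at most $n(e/K)^t\beta^{-t}<n$. A single point has quality $\beta^{-d}<n$. Hence $S$ itself is the unique optimal cluster, and $\mathcal D(S)=\emptyset$.

By Lemma 9, every set of at most $r$ points has a bounded dimension, so it is not discriminating.

It remains to estimate $r$. We have $d_{s+1}\le(4K)^{d_s}$ for all $s$. The numbers $z_s=2d_s\ln(4K)$ therefore satisfy $z_{s+1}\le z_se^{z_s/2}\le e^{z_s}$. Thus $\log^*d\le\log^*z_{r+1}\le r+\log^*z_1$. □

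## 5. SUNFLOWERS WITH SMALL OVERLAP

In a sunflower, each element belongs either to all the sets or to at most one. Theorem 2 gives a smaller bound when "at most one" is relaxed to "at most an $\varepsilon$ fraction." We find the kernel in the usual way [3], by maximizing the same tradeoff that defines the quality of a cluster.

**THEOREM 5.** *Let $0<\varepsilon<1$, $j\ge1$, and $r=\lceil j/\varepsilon\rceil^j$. There is a constant $C=C(\varepsilon,j)$ such that every family of more than $(CL_j(\ell))^\ell$ distinct sets of size $\ell$ contains $r$ distinct sets with the following property: each element lies either in all of them or in at most $\varepsilon r$ of them.*

PROOF. Let $m=\lceil j/\varepsilon\rceil$, $C=2rA_m$, and $K=CL_j(\ell)$. We may assume that the family $\mathcal F$ is finite. Write $\mathcal F_T$ for the members that contain $T$, and choose $T$ to maximize $|\mathcal F_T|K^{|T|}$.

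The maximum is at least $|\mathcal F|>K^\ell$. It follows that $|T|<\ell$ and $|\mathcal F_T|>K\ge r$. By maximality, if $H$ is uniform in $\mathcal F_T$, then $H\setminus T$ is $(1/K)$-spread.

Split $\mathcal F_T$ into $r$ parts, each of size at least $|\mathcal F_T|/(2r)$. For $H$ uniform in any one part, $H\setminus T$ is $(2r/K)$-spread. Theorem 2 selects one member of each part. The elements of $T$ lie in all the selected sets. Any other element lies in at most

$$m^j-(m-1)^j\le jr/m\le\varepsilon r$$

of them. □

## 6. CONCLUSIONS

For fixed $\beta$, the number of points needed in the worst case to determine the subspace of a stable axis-parallel cluster lies between $\log^*d-O(1)$ and $O(2^{\log^*d})$. The upper bound comes from a characterization of spread sets by couplings with jointly exponential tails. That characterization is sharp up to an absolute constant and does not depend on the dimension.

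We have not closed the gap between the two bounds. Our proof doubles the number of points for each exponential that it gains, while the construction adds only one point. Our results also concern existence: the constant $c$ is very small, and the prices come from a fixed-point theorem. Finding the couplings efficiently remains open.
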